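# A SHARP LIMIT ON EVEN PARTITIONS OF THE SPHERE WITH APPLICATION TO THE NULL LIKELIHOOD OF SPHERICAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

*Abstract:* The information criterion for circular clustering (ICCC) is calibrated on the even partition of the circle. We determine how far this device extends to $S^{d-1}$, $d\ge3$. Call a set of cluster centers $M$-even if it is a union of at most $M$ orbits of a finite orthogonal group. For uniform data and $M\le d$, we show that the infimum of the within-cluster mean squared error over all $M$-even sets, of any size, is $(2d)^{-1}\log\{\log(2d)/\log(2M)\}+O(1/d)$. In particular, no transitive set of centers improves on the signed permutations of one vector by more than $O(1/d)$. We also find the infimum up to an absolute constant factor for every $d\ge3$ and every $M$. These results give a ceiling on the null Langevin likelihood that does not grow with the number of clusters. The lower bounds use the classification of finite simple groups.

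*Key words and phrases:* Clustering, Dirichlet cells, finite groups, information criterion, Langevin distribution, order statistics, permutation codes.

## 1. Introduction

Standardized gene expression profiles and normalized document vectors lie on spheres, often of high dimension. They are commonly clustered by spherical $K$-means (SK-means), which maximizes a Langevin classification likelihood (Dhillon and Modha (2001); Banerjee et al. (2005)). To select the number of clusters $K$, one needs to know how much this likelihood grows with $K$ when the data have no structure.

Qiu, Wu, and Wu (2015) answered this question on $S^1$. For uniform data the best centers are equally spaced, the log-likelihood per observation is asymptotically $\log K$ plus a constant, and the penalty of their criterion ICCC follows. They identified the lack of a clear counterpart of the even partition as the main obstacle in higher dimensions.

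What makes the circular calculation possible is symmetry. The centers form one orbit of a finite group, so the likelihood reduces to an integral over one cell. Such partitions exist on every sphere, with arbitrarily many cells, and the supply of groups grows quickly with $d$. One can also allow $M$ orbits, at the price of $M$ integrals. We ask how good the best of these partitions can be.

Orbits of finite orthogonal groups are the group codes of Slepian (1968). Orbits of permutations and signed permutations were used as quantizers by Berger, Jelinek, and Wolf (1972), and unions of such orbits by Nguyen, Varshney, and Goyal (2010). For Gaussian data, the error of the best single permutation orbit is a sum of variances of order statistics. Its $\log\log d$ behavior is familiar from empirical Wasserstein distances (Bobkov and Ledoux (2019); Berthet and Fort (2020)). All of these results concern particular groups.

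For arbitrary finite groups, Green (2020) proved that every orbit on $S^{d-1}$ lies within $O(1/\sqrt{\log d})$ of a hyperplane through the origin; see also Gorodski et al. (2023). Thus some point is far from all the centers. The likelihood, however, depends on a typical point, whose distance from the centers can tend to zero. Bounds on group orders (Collins (2007, 2008)) control this distance through volume. They cannot give a mean squared error of larger order than $d^{-2}$, since orbits with $d!$ points exist. To our knowledge, the correct order was not known even for one orbit.

We show that the answer for one orbit is $\log\log d/(2d)+O(1/d)$, and we determine how it changes with the number of orbits. The results are stated in Section 2. Section 3 describes partitions that attain the bounds, and Section 4 discusses their scope. The remaining proofs are in the Supplementary Materials, which follow Section 4.

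## 2. Methods

### 2.1. Even partitions and the SK-means likelihood

Throughout, $d\ge3$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are also absolute.

Let $H_0$ be the hypothesis that $\mathbf x,\mathbf x_1,\mathbf x_2,\dots$ are independent and uniform on $S^{d-1}$. A finite set of centers $\mathcal C\subset S^{d-1}$ divides the sphere into Dirichlet cells, with mean squared error
$$D(\mathcal C)=E\min_{\mu\in\mathcal C}\|\mathbf x-\mu\|^2=2-2E\max_{\mu\in\mathcal C}\langle\mathbf x,\mu\rangle. \tag{2.1}$$

We call $\mathcal C$ **$M$-even** if it is a union of at most $M$ orbits of some finite subgroup of the orthogonal group $\mathrm O(d)$. Its cells then fall into at most $M$ classes under the symmetries of the partition. Put
$$D_d(M)=\inf\{D(\mathcal C):\mathcal C\text{ is }M\text{-even}\}. \tag{2.2}$$
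Neither the group nor the number of clusters $K=|\mathcal C|$ is restricted.

The Langevin density is proportional to $e^{\kappa\langle\mathbf x,\mu\rangle}$. Let $\hat L_n^{\rm ev}(M)$ be the classification likelihood of $\mathbf x_1,\dots,\mathbf x_n$, maximized over the class labels, the common concentration $\kappa$, and all $M$-even sets of centers.

### 2.2. The best even partition

Our main theorem determines $dD_d(M)$ up to an additive constant when there are at most $d$ orbits.

**Theorem 1.** *For all $d\ge3$ and $1\le M\le d$,*
$$d\,D_d(M)=\frac12\log\frac{\log(2d)}{\log(2M)}+O(1). \tag{2.3}$$

The next theorem covers every number of orbits.

**Theorem 2.** *Let $\lambda=\log(2M)$ and $p=\lceil d/2\rceil$. For all $d\ge3$ and $M\ge1$,*
$$D_d(M)\asymp\begin{cases}\dfrac1d\log\left(1+\dfrac{\log(ed/\lambda)}{\lambda}\right),&\lambda\le d,\\[3mm] d^{-2}M^{-2/(p-1)},&\lambda\ge d.\end{cases} \tag{2.4}$$

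**Corollary 1.** *Under $H_0$, for fixed $d\ge3$ and $M$, as $n\to\infty$,*
$$\frac1n\log\hat L_n^{\rm ev}(M)+\log|S^{d-1}|\xrightarrow{a.s.}\Lambda_d(M)=\frac{d-1}2\log\frac1{D_d(M)}+O(\log d), \tag{2.5}$$
*where $|S^{d-1}|$ is the surface area. As $d\to\infty$,*
$$\Lambda_d(1)=\frac{d-1}2\left\{\log\frac{2d}{\log\log d}+O\left(\frac1{\log\log d}\right)\right\}. \tag{2.6}$$
*Moreover, $\Lambda_d(M)\ge\log K-a$ implies $M\ge c_{d,a}K^{(p-1)/(d-1)}$, where $c_{d,a}>0$ depends only on $d$ and $a$.*

The quantity $\Lambda_d(M)$ is the largest gain in log-likelihood per observation over the uniform density. On the circle, one orbit of size $K$ gains $\log K+O(1)$, which is the gain that ICCC offsets. On $S^2$, the same gain requires at least a constant multiple of $\sqrt K$ inequivalent cells.

The lower bounds rest on a dichotomy. On some large invariant subspace, a finite group either has orbits too sparse to quantize well, or it preserves the multiset of lengths of many nearly independent Gaussian vectors of dimension at most three. In the second case the group cannot reduce the fluctuations of the sorted lengths.

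## 3. Two Families of Even Partitions

### 3.1. Signed permutations

Take the group of all permutations and sign changes of the coordinates. Two vectors lie in the same orbit exactly when they have the same sorted absolute values. Choosing $M$ orbits therefore amounts to quantizing a vector of order statistics with $M$ codewords. For $M=1$, we use the normalized vector of expected half-normal order statistics. Lemmas S1.1 and S2.3 show that this family gives the upper bounds in (2.3) and in the first line of (2.4).

### 3.2. Rotations and permutations of planes

For larger $M$, split $\mathbb R^d$ into $m=\lfloor d/2\rfloor$ orthogonal planes, together with a line if $d$ is odd. Let the group permute the planes, rotate each independently by multiples of $2\pi/N$, and reflect the line. As $N\to\infty$, the distance between two orbits converges uniformly to the distance between their profiles. Here the *profile* is the unit vector $y\in\mathbb R^p$ of component lengths, with its first $m$ entries sorted in decreasing order.

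Let $\varepsilon\le1/p$ and $R=\sqrt p/\varepsilon$. Profiles with the same coordinatewise integer part $\lfloor Ry\rfloor$ are within $\varepsilon$ of each other. To count these integer vectors, add $(m-1,m-2,\dots,0)$ to their first $m$ entries and then permute those entries in all $m!$ ways. The resulting lattice points are distinct, and their unit cubes lie in the shell $|\|z\|-R|\le3p^{3/2}$.

Since $R\ge p^{3/2}$, this shell has volume at most $C^p(R/\sqrt p)^{p-1}$. As $m\ge p-1$, at most $\{C/(p\varepsilon)\}^{p-1}$ integer vectors occur. Choosing one orbit for each gives
$$D_d(M)\lesssim d^{-2}M^{-2/(p-1)}\qquad\text{for }M\ge C^d. \tag{3.1}$$

## 4. Discussion

Symmetry alone can make a typical observation close to its center in high dimension. It stops at a mean squared error of about $\log\log d/(2d)$, however many clusters are used. Extra orbits help slowly. For fixed $\alpha\in(0,1)$, allowing $\exp\{(\log d)^\alpha\}$ orbits multiplies the error by only $1-\alpha+o(1)$. Reaching an error of order $1/d$ takes a positive power of $d$ orbits.

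An extension of ICCC to $S^{d-1}$ therefore cannot obtain its $\log K$ term from boundedly many symmetry classes of cells. This is a limit on the method of derivation, and it does not show that the penalty is wrong. Our theorems do not cover cells that are congruent without being related by a symmetry of the partition. They also leave the $O(1)$ term in (2.3) undetermined.

## Supplementary Materials

We write $\lambda=\log(2M)$ throughout.

### S1. A Gaussian reformulation

For a finite group $\Gamma\subset\mathrm O(d)$, let $D(\Gamma,M)$ be the infimum of (2.1) over unions of at most $M$ orbits of $\Gamma$. For $Z\sim N(0,I_d)$, put
$$V(\Gamma,M)=\inf_{v_1,\dots,v_M\in\mathbb R^d}E\min_{g\in\Gamma,\ j\le M}\|Z-gv_j\|^2.$$

**Lemma S1.1.** *Write $D=D(\Gamma,M)$ and $V=V(\Gamma,M)$. Then*

(a) *$V\le dD+1$ and $V(\Gamma,2d^2M)\le dD+Cd^{-2}$;*

(b) *$dD\le4V$ and $dD\le V+C(1+V^2)/d$.*

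*Proof.* Write $Z=\|Z\|\mathbf x$, with independent factors. For a unit vector $\mu$,
$$\|Z-t\mu\|^2=(\|Z\|-t)^2+t\|Z\|\,\|\mathbf x-\mu\|^2.$$
For the first part of (a), take $t=E\|Z\|$ and use $\operatorname{Var}\|Z\|\le1$. For the second, take $t$ to be $\min(\|Z\|,d)$ rounded down to a multiple of $1/d$.

For (b), take nearly optimal nonzero $v_j$. Let $\delta$ be the distance from $\mathbf x$ to the orbits of the vectors $v_j/\|v_j\|$. The squared distance from $\mathbf x$ to the rays through these orbits is at least $\max(\delta^2/4,\ \delta^2-\delta^4/4)$. Since $\delta$ is 1-Lipschitz, concentration on the sphere gives $E\delta^4\lesssim(E\delta^2)^2+d^{-2}$. Both inequalities follow. ∎

### S2. Quantization of order statistics

For a random vector $X$, let $e_M(X)$ be the infimum of $E\min_{j\le M}\|X-v_j\|^2$ over all codewords $v_j$. This quantity does not increase under 1-Lipschitz maps, and
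$$e_M(X)^{1/2}\le e_M(X')^{1/2}+(E\|X-X'\|^2)^{1/2}.$$
Sorting is 1-Lipschitz in both the Euclidean and the maximum norm.

Let $Y_1\ge\dots\ge Y_m$ be the sorted lengths of $m\ge2$ independent $N(0,I_r)$ vectors, where $r\le3$. Let $Q$ be the inverse of $x\mapsto-\log P(\chi_r>x)$. By the representation of Rényi (1953),
$$Y_i=Q(T_i),\qquad T_i=\sum_{j=i}^m\frac{E_j}{j},$$
with independent standard exponential variables $E_j$. With $s_i=ET_i$, we have
$$0\le s_i-\log(m/i)\le1,\qquad\operatorname{Var}T_i=\frac1i-\frac1m+O(i^{-2}),\qquad E(T_i-s_i)^4\lesssim i^{-2}.$$

For large $x$, the hazard rate of $\chi_r$ is $x+O(1/x)$ and has bounded derivative. Hence, for $t\ge1/4$,
$$Q'(t)\asymp t^{-1/2},\qquad Q'(t)^2=\frac1{2t}+O(t^{-3/2}),\qquad|Q''(t)|\lesssim t^{-3/2}.$$
For $s\ge1/2$ and $t\ge0$, it follows that $|Q(t)-Q(s)-Q'(s)(t-s)|\lesssim(t-s)^2$. Indeed, Taylor's theorem applies when $t\ge s/2$, and otherwise the left side is $O(\sqrt s)$. Thus, for $i\le m/2$,
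$$Y_i=Q(s_i)+X_i+R_i,\qquad X_i=Q'(s_i)(T_i-s_i),\qquad ER_i^2\lesssim i^{-2}. \tag{S.1}$$

Call a random vector $Y'$ a *small perturbation* of $Y$ if $E(Y_i'-Y_i)^2\le2/m$ for every $i$. This includes $Y'=Y$. By (S.1), for $i\le m/2$,
$$\operatorname{Var}Y_i'=\frac1{2is_i}+O\left(i^{-1}s_i^{-3/2}+i^{-3/2}+(im)^{-1/2}\right).$$
The error terms have bounded sum. Comparison with an integral gives, for $0<u\le\sqrt m$ and $\log2\le w\le\frac12\log m$,
$$\sum_{u\le i\le me^{-w}}\operatorname{Var}Y_i'=\frac12\log\frac{\log m}{w}+O(1). \tag{S.2}$$

**Lemma S2.1.** *Every small perturbation $Y'$ of $Y$ satisfies*
$$e_M(Y')\ge\frac12\log\frac{\log m}{\lambda}-C.$$

*Proof.* We may assume $\lambda\le\frac12\log m$. Keep only the coordinates in $I=\{i:\lambda\le i\le me^{-\lambda}\}$. Fix $M$ codewords, and let $J$ be the index of the nearest one. The mean squared error is at least
$$\sum_{i\in I}\operatorname{Var}Y_i'-E\|E(Y_I'-EY_I'\mid J)\|^2.$$
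By (S.2), it suffices to bound the last term by a constant. By (S.1), $Y_I'-EY_I'$ differs from $X_I$ by a vector of bounded second moment, so we may replace it by $X_I$.

Let $a^{(l)}$ be a unit vector in the direction of $E(X_I\mid J=l)$. Jensen's inequality gives
$$E\|E(X_I\mid J)\|^2\le E\max_{l\le M}\langle a^{(l)},X_I\rangle^2.$$
For any unit vector $a$,
$$\langle a,X_I\rangle=\sum_j\beta_j(E_j-1),\qquad\beta_j=\frac1j\sum_{i\in I,\ i\le j}a_iQ'(s_i). \tag{S.3}$$
On $I$ we have $Q'(s_i)\lesssim\lambda^{-1/2}$, so Hardy's inequality gives $\sum_j\beta_j^2\lesssim1/\lambda$. Also, $\beta_j=0$ for $j<\lambda$, and otherwise the Cauchy–Schwarz inequality gives $|\beta_j|\lesssim(j\lambda)^{-1/2}\le1/\lambda$.

Bernstein's inequality now yields
$$P(|\langle a,X_I\rangle|>t)\le2\exp\{-c\lambda\min(t^2,t)\}.$$
A union bound over the $M\le e^\lambda$ directions shows that the expected maximum is $O(1)$. ∎

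**Lemma S2.2.** *There is $c_0>0$ such that, if $\log m\le\lambda\le c_0m$, then $e_M(Y)\gtrsim\lambda^{-1}\log(m/\lambda)$.*

*Proof.* Put $\tau=\log(m/\lambda)$ and $\Delta=\tau/\lambda$. For small $c_0$, $\tau$ is large and $\Delta\le1$. On the index range $me^{-\tau/2}\le i\le me^{-\tau/4}$ we have $s_i\asymp\tau$ and $i\Delta\ge1$. Fill this range with consecutive intervals, giving an interval that starts at $i$ the length $2\ell$, where $\ell=\lceil i\Delta\rceil$. There are $k\asymp\tau/\Delta=\lambda$ complete intervals.

For each interval, take the unit vector $a$ supported on it that is proportional to $1/Q'(s_j)$ on its first half and to $-1/Q'(s_j)$ on its second half. Before normalization this vector has length of order $\sqrt{\ell\tau}$. The partial sums in (S.3) form a tent supported on the interval. The $k$ variables $\langle a,X\rangle$ are therefore independent, and each has variance of order
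$$\frac{\ell^3}{i^2\ell\tau}\asymp\frac{\Delta^2}{\tau}=:\sigma^2.$$

These variables are log-concave, so their joint density is at most $(C/\sigma)^k$. A union of $M$ balls of radius $\varepsilon\sigma\sqrt k$ thus has probability at most $M(C\varepsilon)^k$. This is at most $1/2$ for a small constant $\varepsilon$. Their quantization error is consequently at least $ck\sigma^2\asymp\tau/\lambda$.

The vectors $a$ are orthonormal. The remainders in (S.1) have total second moment $O(e^{\tau/2}/m)=O(e^{-\tau/2}/\lambda)$ on our range, which is negligible when $c_0$ is small. ∎

**Lemma S2.3.** *Let $r=1$ and $m=d$.*

(a) *If $M\le d$, then $e_M(Y)\le\frac12\log\{\log(2d)/\lambda\}+C$.*

(b) *If $\log(2d)\le\lambda\le d$, then $e_M(Y)\lesssim\lambda^{-1}\log(ed/\lambda)$.*

*Proof.* For $r=1$ we have $Q'(t)\asymp(1+t)^{-1/2}$ on all of $[0,\infty)$. Hence
$$|Q(t)-Q(t')|\lesssim\frac{|t-t'|}{\sqrt{1+t}}\qquad(t,t'\ge0). \tag{S.4}$$

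*Step 1.* Let $h$ and $k$ be integers with $1\le h\le k\le2^{-h}d$. We quantize the coordinates $i>2^{-h}d$ with $e^{Ck}$ codewords and error $O(h/k)$.

For $a=1,\dots,h$, divide the indices in $(2^{-a}d,2^{1-a}d]$ into $k_a=\lceil k/\sqrt{ah}\rceil$ intervals of nearly equal length. There are $O(k)$ intervals in total. The increment of $T$ over an interval at level $a$ has variance $O(\sigma_a^2)$, where $\sigma_a^2=2^a/(dk_a)$ is increasing in $a$.

Number the intervals from $i=d$ downward. Let $W_l$ be the value of $T_i-s_i$ at the smallest index of interval $l$, and set $W_0=\hat W_0=0$. If interval $l$ has level $a$, choose an integer $z_l$ such that $\hat W_l=\hat W_{l-1}+\sigma_az_l$ is within $\sigma_a$ of $W_l$. Then
$$|z_l|\le2+|W_l-W_{l-1}|/\sigma_a.$$
The normalized increments are independent, centered and log-concave, with bounded variances, so they are uniformly subexponential. Thus $\sum_l|z_l|\le Ck$ outside an event of probability $e^{-k}$. There are $e^{O(k)}$ such integer sequences.

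On interval $l$, reproduce $Y_i$ by $Q(\max(s_i+\hat W_l,0))$. At level $a$ we have $E(T_i-s_i-\hat W_l)^4\lesssim\sigma_a^4$, and Chebyshev's inequality gives $E(1+T_i)^{-2}\lesssim a^{-2}$. By (S.4) and the Cauchy–Schwarz inequality, the total error is at most
$$C\sum_{a\le h}2^{-a}d\,\frac{\sigma_a^2}{a}=C\sum_{a\le h}\frac1{ak_a}\lesssim\frac hk.$$
On the exceptional event, use the single codeword $(Q(s_i))$. By (S.4), this adds at most $Ce^{-k/2}\sum_{i>2^{-h}d}i^{-1}\lesssim h/k$.

*Step 2.* We prove (a). If $\lambda$ is bounded, use the codeword $EY$. Then (S.2) applies to $i\le d/2$, and (S.4) bounds the remaining variances by $O(1)$ in total. Otherwise apply Step 1 with $h=k=\lfloor c\lambda\rfloor$, for a small $c$. Reproduce the other coordinates by their means, and apply (S.2) with $w=h\log2$.

*Step 3.* We prove (b). By (a) and monotonicity, we may assume $\lambda\ge C\log d$ for a large $C$. Apply Step 1 with $k=\lfloor c\lambda\rfloor\ge\log_2d$ and $h=\lfloor\log_2(d/k)\rfloor$.

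The first $q=\lfloor2^{-h}d\rfloor<2k$ coordinates remain. Outside an event of probability $O(e^{-k})$, we have $Y_q\le d$ and
$$\sum_{i\le q}(Y_i-Y_q)\lesssim\sum_{j<q}E_j\le Ck.$$
Round $Y_q$ and the differences $Y_i-Y_q$ down to multiples of $1/k$, with total squared error $O(1/k)$. After multiplication by $k$, the rounded differences form a partition of an integer at most $Ck^2$. An integer $N$ has at most $e^{C\sqrt N}$ partitions, so $e^{O(k)}$ codewords suffice. On the exceptional event use zero, at a cost of $O(e^{-k/2}k\log d)=O(1/k)$.

For small $c$, the combined codebook has at most $M$ words. Its error is $O(h/k)$, as required. ∎

### S3. Finite orthogonal groups

Call a finite group $H\subset\mathrm O(W)$ *primitive* if it permutes the summands of no nontrivial orthogonal decomposition of $W$. Let $U_\nu$ be the subspace of $\mathbb R^\nu$ with coordinate sum zero. Call $H$ *exceptional* if $W\cong U_\nu\otimes\mathbb R^r$ with $r\le2$, and $H\subset\mathrm{Sym}(\nu)\otimes\mathrm O(r)$. In that case a vector of $W$ consists of $\nu$ rows in $\mathbb R^r$ that sum to zero, and $H$ preserves the multiset of row lengths.

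We use the following published facts.

* **(F1)** Let $F$ be the Fitting subgroup of a finite group, and let $E$ be the central product of its quasisimple components. The centralizer of $FE$ is the center of $F$ (Aschbacher (2000, Section 31)).
* **(F2)** If a nonabelian, nonalternating finite simple group $S$ has a nontrivial complex projective representation of degree $b$, then $\log|\operatorname{Aut}S|\le C\log^2b$. This follows from the classification and from Landazuri and Seitz (1974): apart from finitely many groups, rank $l$ over $\mathbb F_q$ gives $b\ge q^{cl}$ and $|\operatorname{Aut}S|\le q^{Cl^2}$.
* **(F3)** For large $\nu$, the only nontrivial irreducible complex projective representation of $\mathrm{Alt}(\nu)$ of degree less than $3\nu$ is the one on $U_\nu\otimes\mathbb C$ (Schur (1911); Rasala (1977)). Also, $\operatorname{Aut}\mathrm{Alt}(\nu)=\mathrm{Sym}(\nu)$.

The next lemma adapts to real representations the standard argument used by Collins (2008) and Green (2020). Our reduction to primitive blocks, with large alternating groups treated separately, also follows Green.

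**Lemma S3.1.** *Let $H$ be primitive on a space $W$ of dimension $b$. Then $H$ has a normal subgroup $A$, contained either in $\{\pm1\}$ or in the unit scalars of an orthogonal complex structure on $W$, with $[H:A]\le C^bb^b$. Unless $H$ is exceptional, $[H:A]\le C^bb^{b/3}$.*

*Proof.* The isotypic components of a normal subgroup are orthogonal and are permuted by $H$. Thus $W$ is isotypic for every normal subgroup. In particular, every normal subgroup has a faithful irreducible complex representation of degree at most $b$.

Let $A$ be a maximal abelian normal subgroup. It spans an algebra isomorphic to $\mathbb R$ or $\mathbb C$. Hence it has the stated form, and its centralizer $H_0$ has index at most two. By maximality, $A$ contains every abelian characteristic subgroup of $H_0$.

Let $F$ and $E$ be the subgroups of $H_0$ described in (F1). The center of $F$ is $A$. If $F$ had nilpotency class $j\ge3$, the term $\gamma_{j-1}(F)$ of its lower central series would be abelian and characteristic, hence central. This is impossible, so $F/A$ is abelian.

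It follows that $[F:A]$ is the square of the degree of a faithful irreducible representation (Isaacs (1976, Theorem 2.31)), and is at most $b^2$. The number of automorphisms of $F$ that fix $A$ pointwise is therefore at most
$$|\operatorname{Aut}(F/A)|\,|\operatorname{Hom}(F/A,A)|\le\exp\{C\log^2(2b)\}.$$

Let $S_1,\dots,S_u$ be the simple quotients of the components of $E$. A faithful irreducible representation of $E$ is a tensor product of projective representations of the $S_i$, with degrees $b_i\ge2$ and $\prod_ib_i\le b$. By (F1),
$$[H:A]\le2\exp\{C\log^2(2b)\}\;u!\prod_i|\operatorname{Aut}S_i|.$$
This is bounded for bounded $b$, so assume that $b$ is large.

We have $u\le\log_2b$, and at most one $b_i$ exceeds $\sqrt b$. By (F2) and (F3), all the factors together contribute at most $C^b$, except possibly one factor $\nu!$ from a group $S_i=\mathrm{Alt}(\nu)$ with $\nu-1\le b$. This proves the first bound. It also proves the second, unless $\nu-1>b/3$.

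In that case the component is the only one of its type, so it is normal in $H$. By (F3) and isotypy, it is $\mathrm{Alt}(\nu)$ acting on $W=U_\nu\otimes\mathbb R^r$, with $r<3$. Each $h\in H$ induces the same automorphism of this component as some $\pi\in\mathrm{Sym}(\nu)$. Since $U_\nu$ is absolutely irreducible, $(\pi\otimes1)^{-1}h\in1\otimes\mathrm O(r)$. Thus $H$ is exceptional. ∎

Given a finite $\Gamma\subset\mathrm O(d)$, choose an orthogonal decomposition $\mathbb R^d=\bigoplus_aW_a$ that is permuted by $\Gamma$ and has as many nonzero summands as possible. We call the summands *blocks*. The stabilizer of $W_a$ acts on it as a primitive group $H_a$, since otherwise we could refine all the blocks in its orbit. Let $b_a=\dim W_a$, and let $A_a$ be given by Lemma S3.1.

**Lemma S3.2.** *Consider a $\Gamma$-invariant family of blocks of total dimension $d'\ge3$, of which $t$ have $|A_a|>2$. Let $\Gamma'$ be the restriction of $\Gamma$ to their sum. Then*
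$$D(\Gamma',M)\gtrsim N^{-2/(d'-1-t)},\qquad N=M\prod_a2d\,[H_a:A_a],$$
*where the product is over the family.*

*Proof.* If there are $q$ blocks, the subgroup that preserves each of them has index at most $q!\le d^q$. Hence $M$ orbits of $\Gamma'$ lie in at most $N$ orbits of the torus that acts by unit scalars on the $t$ complex blocks.

Each torus orbit is a product of circles whose radii satisfy $\sum_a\rho_a^2\le1$. For $\varepsilon\le1$, it has an $\varepsilon$-net of size at most
$$\prod_a\left(1+\frac{2\pi\rho_a\sqrt t}{\varepsilon}\right)\le(8/\varepsilon)^t.$$
A spherical cap of radius $2\varepsilon$ has probability at most $C^{d'}\varepsilon^{d'-1}$. The probability of being within $\varepsilon$ of a center is therefore at most $NC^{d'}\varepsilon^{d'-1-t}$. Since $t\le\lfloor d'/2\rfloor$, we have $d'-1-t\ge d'/4$. The probability is thus at most $1/2$ for $\varepsilon=cN^{-1/(d'-1-t)}$. ∎

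Apply this lemma to all the blocks. By Lemma S3.1, $2d[H_a:A_a]\le C^{b_a}d^{b_a-1}$ when $b_a\ge2$, and $2d[H_a:A_a]\le Cd$ when $b_a=1$. Thus $N\le MC^dd^{d-1-t}$, and
$$D_d(M)\gtrsim d^{-2}M^{-2/(p-1)}\qquad\text{for all }d\ge3,\ M\ge1. \tag{S.5}$$

### S4. Proofs of Theorems 1 and 2

**Lemma S4.1.** *There is $c_1>0$ such that, for all large $d$ and every finite $\Gamma\subset\mathrm O(d)$,*

(a) *$V(\Gamma,M)\ge\frac12\log\{(\log d)/\lambda\}-C$ if $M\le d$;*

(b) *$V(\Gamma,M)\gtrsim\lambda^{-1}\log(d/\lambda)$ if $\log d\le\lambda\le c_1d$.*

*Proof.* Divide the blocks into six $\Gamma$-invariant families:

* blocks of dimension $r$, for $r=1,2,3$;
* exceptional blocks of dimension greater than $d^{1/4}$ with rows in $\mathbb R^r$, for $r=1,2$;
* all remaining blocks.

One family has total dimension $d'\ge d/6$. Let $q$ be its number of blocks. Projection onto their sum can only decrease the error, so we work in that subspace.

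*Case 1: blocks of dimension $r\le3$.* The sorted block lengths are a 1-Lipschitz, $\Gamma$-invariant function of $Z$. Hence $V(\Gamma,M)\ge e_M(Y)$ with $m=q\ge d/18$. Lemmas S2.1 and S2.2 give (a) and (b).

*Case 2: the remaining blocks.* We claim that each satisfies
$$2d[H_a:A_a]\le C^{b_a}d^{\,2(b_a-1)/5}.$$
For $4\le b_a\le20$ this holds because the index is bounded. For $b_a\ge21$, the block is either nonexceptional or of dimension at most $d^{1/4}$. Its index is then at most $C^{b_a}d^{b_a/3}$, and $1+b_a/3\le2(b_a-1)/5$.

In Lemma S3.2 we thus have $N\le MC^dd^{\,2(d'-q)/5}$ and $t\le q\le d'/4$. For $\lambda\le d$, that lemma and Lemma S1.1(b) give $V(\Gamma,M)\gtrsim d\cdot d^{-4/5}$. This exceeds both required bounds.

*Case 3: large exceptional blocks.* Within each orbit of blocks, transport the identification with $U_\nu\otimes\mathbb R^r$ from one block to the others by elements of $\Gamma$. Every element of $\Gamma$ then maps a block to a block by a row permutation and an orthogonal map of $\mathbb R^r$.

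Block $a$ has $\nu_a\ge d^{1/4}/2$ rows. The rows of $Z$ in this block can be written as $\xi_i^a-\bar\xi^a$, where the $\xi_i^a$ are independent $N(0,I_r)$ vectors and $\bar\xi^a$ is their block mean. Fix $v_1,\dots,v_M$, let $gv_j$ be the center nearest to $Z$, and let $V_a$ be the contribution of block $a$ to its mean squared error.

Select any $q_0$ blocks, containing $m$ rows in total. Let $Y$ be the sorted lengths of their $m$ uncentered rows $\xi_i^a$. We claim that
$$e_{M'}(Y)^{1/2}\le\Big(\sum_{a\text{ selected}}V_a\Big)^{1/2}+Cd^{-3/2}\qquad\text{for }M'\ge Md^{Cq_0}. \tag{S.6}$$
The component of $gv_j$ in block $a$ has the form $(\pi\otimes O)v_j^{a'}$, where $v_j^{a'}$ is a block of $v_j$. Add $\bar\xi^a$ to every row of this component and of $Z$. This leaves their distance unchanged. The multiset of row lengths of the shifted component is determined by $j$, $a'$ and $O^{-1}\bar\xi^a$.

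Record $j$. For each selected block, also record $a'$ and the vector $O^{-1}\bar\xi^a$ rounded to the grid $d^{-2}\mathbb Z^r$, using zero if its length exceeds $d$. There are at most $Md^{Cq_0}$ records. Since $m\le2d$, the total mean squared rounding error is $O(d^{-3})$. Sorting the lengths proves (S.6).

For (b), take $q_0=\min(q,\lceil\lambda/\log d\rceil)$. We can choose $M'$ with $\log m\le\log(2M')\asymp\lambda$, and
$$m\ge\min\left(\frac d{12},\ \frac{\lambda d^{1/4}}{2\log d}\right).$$
For small $c_1$ and large $d$, Lemma S2.2 gives $e_{M'}(Y)\gtrsim\lambda^{-1}\log(d/\lambda)$. This is at least of order $1/d$, so (S.6) proves (b).

For (a), first select a single block. Since $M\le d$, (S.6) and Lemma S2.2 show that $V_a\ge c$ for every $a$. Next, the sorted row lengths of $Z$ in the first block are a small perturbation of the uncentered ones, because $E\|\bar\xi^1\|^2=r/\nu_1$. The sorted row lengths of the centers in this block take at most $Mq$ values. By Lemma S2.1,
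$$\sum_aV_a\ge\frac12\log\frac{\log d}{\lambda+\log q}-C+c(q-1).$$
Since $\frac12\log\{1+(\log q)/\lambda\}\le c(q-1)+C$, this proves (a). ∎

*Proof of Theorem 1.* The statement is immediate for bounded $d$. For large $d$, Lemmas S4.1(a) and S1.1(a) give the lower bound. For the signed permutation group, $V(\Gamma,M)\le e_M(Y)$ with $r=1$ and $m=d$. Lemmas S2.3(a) and S1.1(b) give the upper bound. ∎

*Proof of Theorem 2.* For $\lambda\le d$, the upper bound follows from Lemmas S2.3 and S1.1(b). In particular, $D_d(M)\lesssim d^{-2}$ at $M=\lfloor e^d/2\rfloor$. Monotonicity in $M$ and (3.1) then give the upper bound for $\lambda\ge d$.

For the lower bound, fix a small $c_2>0$. Inequality (S.5) covers both bounded $d$ and $\lambda\ge c_2d$. For large $d$ and $\log d\le\lambda\le c_2d$, apply Lemma S4.1(b) with $2d^2M$ orbits. The second part of Lemma S1.1(a) gives
$$dD_d(M)\ge c\lambda^{-1}\log(d/\lambda)-Cd^{-2}\gtrsim\lambda^{-1}\log(ed/\lambda).$$
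In particular, $dD_d(M)\ge dD_d(d)\ge c$ for $M\le d$. Combining this with Theorem 1 proves the lower bound in the remaining range. ∎

### S5. Proof of Corollary 1

Let $w=\|\mathbf x-\mu\|^2$ for a fixed unit vector $\mu$, and put $\beta=\kappa/2$. Centers with empirical mean squared error $D$ have maximized log-likelihood gain per observation
$$I(D)=\sup_{\beta\ge0}\{-\beta D-\log Ee^{-\beta w}\}.$$
This function is nonincreasing and is continuous for $D>0$. The functions $\min_{\mu\in\mathcal C}\|\cdot-\mu\|^2$ are uniformly bounded and uniformly Lipschitz on the sphere. They therefore obey a uniform strong law, and the limit in (2.5) exists and equals $I(D_d(M))$.

With $\alpha=(d-1)/2\ge1$, the density of $w$ on $[0,4]$ is $a_dw^{\alpha-1}(1-w/4)^{\alpha-1}$, where $a_d\asymp\sqrt d$. Drop the last factor, take $\beta=\alpha/D$, and use the gamma integral and Stirling's formula. This gives $I(D)\ge\alpha\log(1/D)-C\log d$. Conversely, for $D\le2$,
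$$I(D)\le-\log P(w\le D)\le\alpha\log(1/D)+C\log d+CdD.$$
Since $dD_d(M)\lesssim\log d$, this proves (2.5). Substituting (2.3) gives (2.6).

Finally, (S.5) and (2.5) give
$$\Lambda_d(M)\le\frac{d-1}{p-1}\log M+Cd\log d,$$
which proves the last assertion. ∎
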